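\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{latexsym}
\usepackage{amssymb}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newenvironment{proof}{\noindent {\bf Proof:}}{$\Box$ \medskip}

\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\q{\mathbf{q}}
\def\E{\mathbb{E}}
\def\CoI{\mathrm{CoI}}
\def\CoIp{\mathrm{CoI}_{\mathrm{pure}}}
\def\opt{\mathrm{opt}}
\def\eps{\varepsilon}

\title{The Effect of Ignorance on Malice in Polynomial Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle
\begin{abstract}
We study a zero-sum game of Chakrabarty, Karande and Sangwan. A player SOC routes her flow as cheaply as she can, and a player MAL routes his flow over the same paths so as to make her cost large. On parallel links with linear latencies, MAL has an optimal strategy that does not depend on how much flow SOC has. We ask what factor he loses in general by not knowing this amount, and call it the {\em Cost of Ignorance}.

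Suppose there are at most $m$ links, at most $k$ on any path, and the latencies are polynomials of degree at most a fixed $d$ with non-negative coefficients. We show that the worst-case cost of ignorance is $(1+o(1))\ln K/\ln\ln K$ as $K=km^{d-1}$ grows. In particular it is unbounded for linear latencies on networks and for quadratic latencies on parallel links. If MAL, informed or not, must commit to a pure strategy, the answer is $(1+o(1))(\ln k/\ln\ln k)^d$. Both lower bounds hold in planar acyclic networks.

We also show that maximizing the minimum path latency, the attack which those authors suggest for networks, loses a factor $\Theta(\sqrt K)$ in the worst case. For arbitrary convex latencies, the supremum of the cost of ignorance is exactly $m$.
\end{abstract}

\section{Introduction}
Someone who plans to flood a network knows how much traffic he can generate, and he may well know the links and their speeds. He is less likely to know how much legitimate traffic there will be when the attack takes place. In this note we determine how much that knowledge is worth.

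We use the game introduced by Chakrabarty, Karande and Sangwan \cite{CKS}. There is a set of at most $m$ {\em links} and a family of {\em paths}, each a non-empty set of at most $k\le m$ links. In a {\em network} these are the edges and the simple $s$-$t$ paths of a directed graph. A {\em load balancing} game is the case $k=1$ of parallel links. Link $e$ has a non-negative, non-decreasing latency $l_e$. Two players, MAL and SOC, each split their flow among the paths. If they put the loads $\x$ and $\y$ on the links, then SOC pays
$$C(\x,\y)=\sum_e y_e\,l_e(x_e+y_e),$$
and this is also MAL's payoff. We take MAL's flow as the unit, and call the amount $\beta$ of SOC's flow her {\em volume}. The malicious fraction of \cite{CKS} is thus $\alpha=1/(1+\beta)$.

For load balancing with linear latencies, it is shown in \cite{CKS} that MAL can do no better than to route his flow as selfish agents would if they were alone in the system. This strategy makes no reference to $\beta$, so a single attack is optimal against victims of every size. For networks, the same paper reports that in most of its examples the optimal attack maximizes the minimum path latency. That rule makes no reference to $\beta$ either. Is there always one attack which is good against all volumes?

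We define the {\em Cost of Ignorance} (CoI) of a game as the least $R$ such that one mixed strategy of MAL forces on SOC, for every $\beta$, at least a $1/R$ fraction of the cost that he could force if he knew $\beta$. SOC knows her volume and MAL's strategy, but not the outcome of his coin tosses. The theorem of \cite{CKS} gives $\CoI=1$ for linear load balancing games.

Our main result (Theorems \ref{thm:upper} and \ref{thm:lower}) concerns {\em games of degree $d$}, whose latencies are polynomials of degree at most $d$ with non-negative coefficients. For fixed $d\ge1$, the worst case over these games is
$$\sup\ \CoI\ =\ (1+o(1))\,\frac{\ln K}{\ln\ln K}\qquad\mbox{as } K:=k\,m^{d-1}\to\infty .$$
The upper bound holds for every family of paths. The lower bound holds in planar acyclic networks, which for $k=1$ are parallel links. So the answer is $(d-1+o(1))\ln m/\ln\ln m$ for load balancing with $d\ge2$, and $(d+o(1))\ln m/\ln\ln m$ for networks with $m$ edges. Linear load balancing has $K=1$ however many links there are. Once either of its two assumptions is dropped, no attack need be within a constant factor of optimal at all volumes. Still, the loss grows very slowly, and it is bounded independently of the coefficients although $\beta$ is unrestricted.\\

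\noindent{\bf Remark:} When $d\ge2$, randomizing helps MAL even if he knows $\beta$. One may instead require him, informed or not, to choose a pure strategy which SOC then observes. The worst-case cost of ignorance becomes $(1+o(1))(\ln k/\ln\ln k)^d$ as $k\to\infty$ (Theorems \ref{thm:upperpure} and \ref{thm:lowerpure}). The number of links drops out and the degree moves to the exponent. For $d=1$ the two versions coincide.\\

Our next result evaluates the rule of maximizing the minimum (expected) path latency. In games of fixed degree it loses a factor $\Theta(\sqrt K)$ in the worst case (Theorem \ref{thm:floor}). It is not optimal even on four vertices with linear latencies. Finally, the bound on the degree is needed: for convex latencies CoI is at most $m$, and on parallel links it can be arbitrarily close to $m$ (Theorem \ref{thm:convex}).

\subsection{Related Work}
Malicious flow in routing games was studied by Karakostas and Viglas \cite{KV} and by Babaioff, Kleinberg and Papadimitriou \cite{BKP}, whose main concern is its effect on selfish users. The closest works to ours are \cite{CKS} and that of Blocq and Orda \cite{BO}. The latter consider parallel links with increasing, convex, differentiable latencies, and show that a malicious player who moves first behaves like a continuum of selfish users. His flow is then an equilibrium for the latencies of the {\em total} flow, so their description depends on the victim's volume. In all these papers the demands are known. Gairing \cite{Gai} studies atomic games with a different uncertainty, namely which players are malicious. We know of no earlier bound on the cost of ignorance other than the case implicit in \cite{CKS}.

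Independence of the demand has been examined for a benevolent designer. Colini-Baldeschi, Klimm and Scarsini \cite{CBKS} characterize the latencies for which one vector of tolls induces the optimum at all demands. We ask an approximate version of their question for an attacker.

Two of our ingredients come from earlier work. Guessing an unknown quantity at random from a geometric sequence is the classify-and-randomly-select method of Awerbuch {\em et al.}\ \cite{ABFR}. Here one must first show that only a bounded range of volumes matters, and the sharp bound needs guesses that are much more than a constant factor apart. Our lower bounds are assembled from copies of the closing example of \cite{CKS}, parallel links with a path through all of them, drawn in the manner of Roughgarden's Braess graphs \cite{Rou}.

\subsection{Notational Preliminaries}\label{sec:prelim}
Let $Q$ be the set of unit flows, that is, the convex hull of the incidence vectors of the paths. Every $\x\in Q$ has $x_e\le1$ and $\sum_ex_e\le k$. We write SOC's flow as $\beta\q$ with $\q\in Q$, and work with her cost per unit of flow,
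$$c_\beta(\x,\q)=\sum_e q_e\,l_e(x_e+\beta q_e),$$
which makes sense for $\beta=0$ too. An {\em attack} is a probability distribution $\mu$ on $Q$. The {\em harm} it does at volume $\beta$ is
$$h(\mu,\beta)=\min_{\q\in Q}\ \E_{\x\sim\mu}\,c_\beta(\x,\q).$$
For a pure attack we write $h(\x,\beta)$. Observe that $h(\mu,0)$ is the minimum expected latency of a path. Every attack satisfies $h(\mu,\beta)\ge\opt(\beta)$, where $\opt(\beta)=\min_\q\sum_eq_el_e(\beta q_e)$ is SOC's cost when she is alone. The quantities SOC-MAL and MAL-SOC of \cite{CKS} are, per unit of flow,
$$V(\beta)=\min_\q\max_\x c_\beta(\x,\q)\qquad\mbox{and}\qquad W(\beta)=\max_\x\min_\q c_\beta(\x,\q)=\max_\x h(\x,\beta).$$
The functions $h$, $V$ and $W$ are non-decreasing in $\beta$.

All our latencies are convex, so $c_\beta$ is convex in $\x$ and in $\q$ separately. Hence the maximum in $V(\beta)$ is attained at a single path. The minimax theorem \cite{Sion} allows min and max to be exchanged for a continuous concave-convex function on a product of compact convex sets. Applied to distributions on paths and to $Q$, it gives
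$$V(\beta)=\max_\mu h(\mu,\beta).$$
So $V(\beta)$ is the value of the game in mixed strategies. For linear latencies $h(\mu,\beta)$ depends only on the mean of $\mu$, and $V=W$. The two costs of ignorance are
\begin{align*}
\CoI&=\inf\{R:\ \mbox{some $\mu$ has } R\cdot h(\mu,\beta)\ge V(\beta)\mbox{ for all }\beta\ge0\},\\
\CoIp&=\inf\{R:\ \mbox{some $\x$ has } R\cdot h(\x,\beta)\ge W(\beta)\mbox{ for all }\beta\ge0\}.
\end{align*}

Until Section \ref{sec:general}, all games have degree $d$, where $d\ge1$ is fixed. Their latencies satisfy
\begin{equation}\label{eq:poly}
l(cz)\le c^d\,l(z)\quad\mbox{for }c\ge1,\qquad\mbox{and}\qquad z\,l'(z)\le d\,l(z).
\end{equation}
We put $K=km^{d-1}$ and $D=(d+1)4^d$. The terms $o(1)$ depend only on $d$ and on the parameter that tends to infinity.

\section{Existence of Near-Optimal Attacks for All Volumes}
We begin by showing that very small and very large victims are easy to attack. A victim smaller than MAL may be treated as if she had no flow at all.

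\begin{Lem}\label{lem:small}
For all $\beta\ge0$, we have $V(\beta)\le(1+\beta)^dV(0)$ and $W(\beta)\le(1+\beta)^dW(0)$.
\end{Lem}
\begin{proof}
For $\x,\q\in Q$, the vector $\z=(\x+\beta\q)/(1+\beta)$ lies in $Q$, so it is itself a strategy of MAL. By \eqref{eq:poly},
\begin{equation}\label{eq:merge}
l_e(x_e+\beta q_e)\le(1+\beta)^d\,l_e(z_e)\qquad\mbox{for all }e.
\end{equation}
Let $\q$ attain the minimum in $V(0)$. Then $c_\beta(\x,\q)\le(1+\beta)^dc_0(\z,\q)\le(1+\beta)^dV(0)$ for every $\x$, which is the first claim.

For the second, fix $\x$ and $\beta>0$. Let $\beta\q$ be a Nash flow for the latencies $l_e(x_e+\cdot)$, that is, a flow which uses only paths of minimum latency. One exists because these latencies are continuous and non-decreasing \cite{BMW}. Then $c_\beta(\x,\q)$ is the minimum path latency under the load $\x+\beta\q$. By \eqref{eq:merge} it is at most $(1+\beta)^dh(\z,0)\le(1+\beta)^dW(0)$.
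\end{proof}

Next, no attack raises the cost of a large enough victim by more than a constant factor. This is where $K$ comes from.

\begin{Lem}\label{lem:large}
For all $\beta>0$,
$$V(\beta)\le4^d\Big(1+\frac{dK}{\beta^d}\Big)\opt(\beta)\qquad\mbox{and}\qquad W(\beta)\le2^{d+1}\Big(1+\frac k\beta\Big)^d\opt(\beta).$$
In particular, $V(\beta)\le D\,\opt(\beta)$ if $\beta^d\ge K$, and $W(\beta)\le D\,\opt(\beta)$ if $\beta\ge k$.
\end{Lem}
\begin{proof}
Let $\q$ attain $\opt(\beta)$, and fix a decomposition of $\q$ into paths. Let $g_e=l_e(\beta q_e)+\beta q_el_e'(\beta q_e)$ be the marginal cost of link $e$. By optimality, every path in the decomposition has minimum $g$-length. This length therefore equals $\sum_eq_eg_e$, which is at most $(d+1)\opt(\beta)$ by \eqref{eq:poly}. Hence
\begin{equation}\label{eq:used}
q_e>0\ \ \Rightarrow\ \ l_e(\beta q_e)\le(d+1)\,\opt(\beta).
\end{equation}

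Let $F$ be a set of links which contains all those with $q_e=0$ and has $\sum_{e\in F}q_e\le1/2$. Discard the paths that meet $F$ and rescale the rest. This gives $\q'\in Q$ which vanishes on $F$ and satisfies $\q'\le2\q$. By \eqref{eq:poly}, for every $\x\in Q$,
\begin{equation}\label{eq:prune}
c_\beta(\x,\q')\ \le\ 2\sum_{e\notin F}q_e\,l_e(\beta q_e)\Big(2+\frac{x_e}{\beta q_e}\Big)^d .
\end{equation}

To bound $V$, take $F=\{e:q_e\le1/(2m)\}$, which does not depend on $\x$. We use $(a+b)^d\le2^{d-1}(a^d+b^d)$, and then \eqref{eq:used} and $\sum_ex_e^d\le k$:
\begin{align*}
c_\beta(\x,\q')&\le4^d\opt(\beta)+\frac{2^d}{\beta^d}\sum_{e\notin F}\frac{l_e(\beta q_e)\,x_e^d}{q_e^{d-1}}\\
&\le4^d\opt(\beta)+\frac{2^d(d+1)(2m)^{d-1}k}{\beta^d}\,\opt(\beta)\ \le\ 4^d\Big(1+\frac{dK}{\beta^d}\Big)\opt(\beta).
\end{align*}
To bound $W$, we may choose $F$ after seeing $\x$. Take $F=\{e:q_e\le x_e/(2k)\}$. Outside $F$ we have $x_e/q_e<2k$, so \eqref{eq:prune} is at most $2(2+2k/\beta)^d\opt(\beta)$.
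\end{proof}

It remains to cover the volumes between $1$ and $K^{1/d}$, and MAL will do so by guessing. A guess made with probability $1/R$ may do only a $1/R$ fraction of its harm. The next lemma shows that it does nearly this much even if the guess is too large by a factor of order $R^{1/d}$. Thus the guesses can be far apart at almost no further loss.

\begin{Lem}\label{lem:dilute}
Let $0<\eps<1$ and $R>1$, and suppose that $\tau=(\eps^{d-1}(R-1))^{1/d}$ is at least $1$. If $\mu=\frac1R\nu+(1-\frac1R)\nu'$ for some attacks $\nu$ and $\nu'$, then
$$h(\mu,\beta)\ \ge\ \frac{(1-\eps)^{d-1}}R\,h(\nu,\tau\beta).$$
\end{Lem}
\begin{proof}
Let $l$ be one of the latencies and let $x,x',y\ge0$. By convexity and \eqref{eq:poly},
\begin{align*}
l(x+\tau y)&\le(1-\eps)\,l\Big(\frac x{1-\eps}\Big)+\eps\,l\Big(\frac{\tau y}\eps\Big)\\
&\le(1-\eps)^{1-d}\,l(x)+(R-1)\,l(y)\\
&\le(1-\eps)^{1-d}\big(l(x+y)+(R-1)\,l(x'+y)\big).
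\end{align*}
Fix $\q$, and apply this on link $e$ with $x=x_e$, $x'=x_e'$ and $y=\beta q_e$, where $\x\sim\nu$ and $\x'\sim\nu'$. Multiplying by $q_e$, summing and taking expectations, we get
$$h(\nu,\tau\beta)\ \le\ \E_{\x\sim\nu}\,c_{\tau\beta}(\x,\q)\ \le\ (1-\eps)^{1-d}R\ \E_{\x\sim\mu}\,c_\beta(\x,\q).$$
Now minimize over $\q$.
\end{proof}

\begin{Thm}\label{thm:upper}
In games of degree $d$, we have $\CoI\le(1+o(1))\ln K/\ln\ln K$ as $K\to\infty$.
\end{Thm}
\begin{proof}
Fix $0<\eps<1$. Let $J=\lceil(1+\eps)\ln K/\ln\ln K\rceil$ and $R=J+2^d$, and let $\tau$ be as in Lemma \ref{lem:dilute}. Then $\ln\tau^{dJ}=J(\ln J+O(1))=(1+\eps+o(1))\ln K$. So for large $K$ we have $\tau>1$, $\tau^{dJ}\ge K$ and $R\ge D$.

Let $\mu_0$ be an optimal attack at volume $0$. For $1\le j\le J$, let $\mu_j$ be an optimal attack at volume $\tau^j$. MAL plays
$$\mu=\frac{2^d}R\,\mu_0+\frac1R\sum_{j=1}^J\mu_j .$$
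If $\beta\le1$, then $h(\mu,\beta)\ge2^dV(0)/R\ge V(\beta)/R$ by Lemma \ref{lem:small}. If $\beta\ge\tau^J$, then $h(\mu,\beta)\ge\opt(\beta)\ge V(\beta)/R$ by Lemma \ref{lem:large}. Otherwise $\tau^{j-1}\le\beta\le\tau^j$ for some $1\le j\le J$, and Lemma \ref{lem:dilute} with $\nu=\mu_j$ gives
$$h(\mu,\beta)\ \ge\ \frac{(1-\eps)^{d-1}}R\,h(\mu_j,\tau^j)\ =\ \frac{(1-\eps)^{d-1}}R\,V(\tau^j)\ \ge\ \frac{(1-\eps)^{d-1}}R\,V(\beta).$$
Thus $\CoI\le(1-\eps)^{1-d}R$ for large $K$. Since $\eps$ was arbitrary, the theorem follows.
\end{proof}

If MAL may not randomize, he divides his flow among the guesses instead.

\begin{Thm}\label{thm:upperpure}
In games of degree $d$, we have $\CoIp\le(1+o(1))(\ln k/\ln\ln k)^d$ as $k\to\infty$, whatever the number of links.
\end{Thm}
\begin{proof}
Fix $\eps>0$. Let $J=\lceil(1+\eps)\ln k/\ln\ln k\rceil$ and $R=J+2$. For large $k$ we have $R^J\ge k$ and $R^d\ge D$. Let $\x^0$ attain $W(0)$, let $\x^j$ attain $W(R^j)$ for $1\le j\le J$, and put $\x=(2\x^0+\x^1+\dots+\x^J)/R$.

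If $\beta\le1$, then $h(\x,\beta)\ge(2/R)^dW(0)\ge W(\beta)/R^d$ by \eqref{eq:poly} and Lemma \ref{lem:small}. If $\beta\ge R^J$, then $h(\x,\beta)\ge\opt(\beta)\ge W(\beta)/R^d$ by Lemma \ref{lem:large}. If $R^{j-1}\le\beta\le R^j$ with $1\le j\le J$, then $\x+\beta\q\ge(\x^j+R^j\q)/R$ for every $\q$. So \eqref{eq:poly} gives $h(\x,\beta)\ge W(R^j)/R^d\ge W(\beta)/R^d$. Hence $\CoIp\le R^d$.
\end{proof}

\noindent{\bf Remark:} If MAL knows that $\beta\le B$, his guesses can stop at $B$. For large $B$, the same proofs then give the two bounds with $B^d$ in place of $K$ and $B$ in place of $k$, regardless of the size of the game.

\section{Bounding the Cost of Ignorance from Below}\label{sec:lower}
In this section we show that both bounds are tight, including the leading constant. Our networks consist of groups of links placed in parallel. Each group can absorb much more flow than the one before, but its latency under attack is higher. The volume of the victim decides which group MAL should attack.

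A {\em block} of size $1$ is a single {\em main link} from $s$ to $t$. A block of size $r\ge2$ has main links $(u_1,v_1),\dots,(u_r,v_r)$. It also has the edges $(s,u_i)$ and $(v_i,t)$ for $i\le r$ and $(v_i,u_{i+1})$ for $i<r$, all with latency zero. A block has at most $4r$ edges, and its paths have at most $3r$ edges. One path passes through all its main links, and each main link lies on a path with no other main link. Blocks which share only $s$ and $t$ form a planar acyclic network.

{\em Group} $i$ is described by integers $r_i$ and $n_i$, with $r_i$ dividing $n_i$, and a number $L_i>0$. It consists of $n_i/r_i$ blocks of size $r_i$, and each of its $n_i$ main links has latency $a_iz^d$, where $a_i=L_in_i/r_i$. Its {\em strength} is $\sigma_i=r_in_i^{d-1}$. MAL {\em floods} the group if he picks one of its blocks uniformly at random and sends his whole flow through all the main links of that block.

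SOC gains nothing by using a path with more than one main link. We may therefore regard $\q$ as a probability vector on the main links.

\begin{Lem}\label{lem:group}
Consider a network made of groups in parallel.
\begin{enumerate}
\item[(a)] If the attack $\mu$ sends an expected amount $p_i$ of flow through group $i$, then
$$h(\mu,\beta)\le L_i\Big(p_i^{1/d}+\beta/\sigma_i^{1/d}\Big)^d.$$
\item[(b)] Suppose that MAL floods group $i$ with probability $p_i$, and SOC sends a fraction $w_i$ of her flow through it. Then the group contributes at least $w_iL_i\max\{p_i,\,(\beta w_i)^d/\sigma_i\}$ to $\E\,c_\beta(\x,\q)$.
\end{enumerate}
\end{Lem}
\begin{proof}
All sums are over the main links of group $i$.

(a) Let SOC spread her flow evenly over these links. A path contains at most $r_i$ of them, so $\sum_e\E x_e^d\le\sum_e\E x_e\le r_ip_i$. By Minkowski's inequality her expected cost is
$$\frac{a_i}{n_i}\sum_e\E\Big(x_e+\frac\beta{n_i}\Big)^d\ \le\ a_i\Big(\Big(\frac{r_ip_i}{n_i}\Big)^{1/d}+\frac\beta{n_i}\Big)^d\ =\ L_i\Big(p_i^{1/d}+\frac\beta{\sigma_i^{1/d}}\Big)^d.$$

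(b) Each of these links has $x_e=1$ with probability at least $p_ir_i/n_i$, so its expected latency is at least $L_ip_i$. This gives the first term. For the second, ignore MAL's flow. By convexity,
$$\sum_eq_e\,a_i(\beta q_e)^d\ \ge\ w_i\,a_i(\beta w_i/n_i)^d\ =\ w_iL_i(\beta w_i)^d/\sigma_i,$$
as claimed.
\end{proof}

We now fix sizes that fit the given $k$ and $m$, assuming $m\ge8$. Let $\bar r$ and $\bar n$ be the largest powers of two with $\bar r\le\max\{1,k/3\}$ and $\bar n\le m/8$. A group with $n$ main links, where $n$ is a power of two, will use blocks of size $\min\{n,\bar r\}$. Its strength $\sigma(n)=\min\{n,\bar r\}\,n^{d-1}$ satisfies
\begin{equation}\label{eq:strength}
\sigma(1)=1,\qquad\sigma(n)\le\sigma(2n)\le2^d\sigma(n),\qquad\sigma(\bar n)\ge K/16^d.
\end{equation}
The last inequality holds because $\bar n\ge m/16\ge k/16$ and $\bar r\ge k/6$. If the groups have at most $2\bar n$ main links in total, then the network has at most $m$ edges and its paths have at most $k$ edges. For $k=1$ it consists of parallel links.

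\begin{Thm}\label{thm:lower}
Let $1\le k\le m$. As $K\to\infty$, there are games of degree $d$ on planar acyclic networks, with at most $m$ edges and at most $k$ edges on any path, for which $\CoI\ge(1-o(1))\ln K/\ln\ln K$. If $k=1$, they are load balancing games.
\end{Thm}
\begin{proof}
Fix $T\ge2$, and let $J=\lfloor(1-1/T)\ln K/\ln\ln K\rfloor$ and $S=2^dT^{2d+1}J$. Then $J\ln(2^dS)=(1-1/T+o(1))\ln K$. So for large $K$ we have $(2^dS)^J\le K/16^d$, and also $m\ge K^{1/d}\ge8$.

The network has groups $0,1,\dots,J$, with $L_j=T^j$. Let $n_0=1$, and let $n_j$ be the least power of two with $\sigma(n_j)\ge S\sigma_{j-1}$. By \eqref{eq:strength} and induction, $n_j$ exists, $n_j\le\bar n$, and
$$S\sigma_{j-1}\ \le\ \sigma_j\ \le\ 2^dS\sigma_{j-1}\ \le\ (2^dS)^j .$$
The $n_j$ are distinct powers of two, so they sum to at most $2\bar n$. For $1\le j\le J$, consider the volume $\beta_j=2T(T\sigma_{j-1})^{1/d}$. The choice of $S$ gives
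\begin{equation}\label{eq:beta}
\beta_j^d/\sigma_j\ \le\ 1/(T^dJ).
\end{equation}

{\em (MAL knows that the volume is $\beta_j$.)} He floods each group $i\ge j$ with probability at least $(1-1/T)T^{j-i}$, which is possible since these numbers sum to less than $1$. Let SOC send a fraction $w_i$ of her flow through group $i$. By Lemma \ref{lem:group}(b), each group $i\ge j$ contributes at least $(1-1/T)L_jw_i$ to her cost. A group $i<j$ contributes at least $L_jw_i$, unless
$$(\beta_jw_i)^d\ <\ T^{j-i}\sigma_i\ \le\ T\sigma_{j-1}(T/S)^{j-1-i}\ \le\ T\sigma_{j-1}\,2^{-d(j-1-i)}.$$
In that case $w_i<2^{i-j}/T$, so all such groups together carry less than a $1/T$ fraction of her flow. Therefore
\begin{equation}\label{eq:informed}
V(\beta_j)\ \ge\ (1-1/T)^2L_j .
\end{equation}

{\em (MAL does not know the volume.)} Let $\mu$ be any attack. Some group $j$ with $1\le j\le J$ receives an expected amount $p_j\le1/J$ of his flow. By Lemma \ref{lem:group}(a) and \eqref{eq:beta},
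$$h(\mu,\beta_j)\ \le\ (1+1/T)^dL_j/J .$$
Hence $\CoI\ge J(1-1/T)^2/(1+1/T)^d$ for large $K$. Since $T$ can be arbitrarily large, the theorem follows.
\end{proof}

\noindent{\bf Remark:} Knowing the distribution of the volume does not help MAL in this example. By Lemma \ref{lem:group}(a), \eqref{eq:beta} and Minkowski's inequality, every attack has $\sum_{j=1}^Jh(\mu,\beta_j)/L_j\le(1+1/T)^d$. So if $\beta$ is uniform on $\{\beta_1,\dots,\beta_J\}$, the expectation of $h(\mu,\beta)/V(\beta)$ is at most $(1+1/T)^d(1-1/T)^{-2}/J$.

\begin{Thm}\label{thm:lowerpure}
As $k\to\infty$, there are games of degree $d$ on planar acyclic networks with at most $k$ edges for which $\CoIp\ge(1-o(1))(\ln k/\ln\ln k)^d$.
\end{Thm}
\begin{proof}
Take the game built in the previous proof for degree $1$ and $m=k$, with its parameters $T$, $J$, $L_j$ and $\beta_j$. There $\sigma(n)$ is constant for $n\ge\bar r$, so $n_j\le\bar r$ by minimality. Thus group $j$ is a single block, $\sigma_j=n_j$, and its main links have latency $L_jz$. Replace this latency by $(L_jz)^d$.

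Since $\q$ is a probability vector on the main links, Jensen's inequality shows that the new $c_\beta(\x,\q)$ is at least the $d$-th power of the old one. In the old game $W=V$. So by \eqref{eq:informed}, the new game has $W(\beta_j)\ge(1-1/T)^{2d}L_j^d$.

On the other hand, a pure attack $\x$ sends at most $1/J$ through some group $j\ge1$, and so $x_e\le1/J$ on all its links. Let SOC spread her flow evenly over the main links of this group. By \eqref{eq:beta} for degree $1$,
$$h(\x,\beta_j)\ \le\ L_j^d\,(1/J+\beta_j/n_j)^d\ \le\ (1+1/T)^dL_j^d/J^d.$$
Hence $\CoIp\ge J^d(1-1/T)^{2d}/(1+1/T)^d$ for large $k$, and again $T$ can be arbitrarily large.
\end{proof}

\section{Maximizing the Minimum Path Latency}
We say that MAL follows FLOOR if his attack maximizes the minimum expected latency of a path. Equivalently, his attack is optimal at volume $0$. For linear latencies it can be taken to be pure, and it is then the rule suggested at the end of \cite{CKS}. The attack of Theorem \ref{thm:upper} reserves only a small probability for FLOOR. Following FLOOR all the time is much worse.

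\begin{Thm}\label{thm:floor}
In games of degree $d$, every FLOOR attack $\mu$ satisfies $V(\beta)\le D\sqrt K\,h(\mu,\beta)$ for all $\beta$. Conversely, let $m\ge8$ and $1\le k\le m$. There are a game of degree $d$ on a planar acyclic network, with at most $m$ edges and at most $k$ on any path, and a volume $\beta$, such that $V(\beta)\ge2^{-4d-1}\sqrt K\,h(\mu,\beta)>0$ for every FLOOR attack $\mu$.
\end{Thm}
\begin{proof}
If $\beta^d\le\sqrt K$, then Lemma \ref{lem:small} gives $V(\beta)\le2^d\sqrt K\,V(0)\le2^d\sqrt K\,h(\mu,\beta)$. Otherwise Lemma \ref{lem:large} gives $V(\beta)\le4^d(1+d\sqrt K)\,\opt(\beta)\le D\sqrt K\,h(\mu,\beta)$.

For the converse we use two groups. Group $0$ has $n_0=1$ and $L_0=1$. Group $1$ has $n_1=\bar n$ and $L_1=L:=\sqrt{\sigma_1}$, so $L\ge\sqrt K/4^d$ by \eqref{eq:strength}. Flooding the two groups with probabilities $L/(1+L)$ and $1/(1+L)$ shows that $V(0)\ge L/(1+L)$. By Lemma \ref{lem:group}(a), every attack has $h(\mu,0)\le p_0$. So a FLOOR attack has $p_1=1-p_0\le1/L$.

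Now let $\beta=L^{1/d}$. Lemma \ref{lem:group}(a) for group $1$ gives $h(\mu,\beta)\le L(2L^{-1/d})^d=2^d$. If MAL instead floods group $1$ with probability $1$, then Lemma \ref{lem:group}(b) gives
$$V(\beta)\ \ge\ \min_{0\le w\le1}L\,(w^{d+1}+1-w)\ \ge\ L/2^{d+1}.$$
The ratio is at least $L/2^{2d+1}\ge2^{-4d-1}\sqrt K$.
\end{proof}

\noindent{\bf Remark:} Four vertices and linear latencies are enough to make FLOOR suboptimal, and even to make $\CoI>1$. Take the Braess network with edges $su$, $ut$, $sv$, $vt$, $uv$ and latencies $2z$, $0$, $z$, $z$, $0$ in this order. SOC uses only the paths $sut$ and $svt$, and both have slope $2$. If MAL sends $p$ along $su$, their latencies before her flow is added are $2p$ and at most $2-p$, with equality when he avoids $ut$. So FLOOR has $p=2/3$, and $V(0)=4/3$. An even split by SOC shows that $h(\x,1)\le2+p/2$, which is $7/3$ for FLOOR. But sending everything along $suvt$ gives
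$$V(1)\ \ge\ \min_q\,(4q^2-3q+3)\ =\ 39/16\ >\ 7/3.$$
Moreover, an attack with $p\ge3/4$ loses a factor of at least $16/15$ at $\beta=0$, and one with $p\le3/4$ loses a factor of at least $39/38$ at $\beta=1$.

\section{Ignorance with General Latencies}\label{sec:general}
The logarithmic bounds rest on \eqref{eq:poly}. Without it, MAL can do no better in the worst case than to aim at a random link.

\begin{Thm}\label{thm:convex}
Every game with convex latencies has $\CoI\le m$. There are load balancing games with $m$ links and convex, piecewise linear latencies for which $\CoI$ is arbitrarily close to $m$.
\end{Thm}
\begin{proof}
Let $\mu$ pick a link uniformly among those that lie on some path, and send the whole flow along a path through it. Each such link has $x_e=1$ with probability at least $1/m$. Therefore $h(\mu,\beta)\ge\frac1m\min_\q\sum_eq_el_e(1+\beta q_e)\ge V(\beta)/m$.

For the lower bound, let $H$ be large and give link $i\in\{1,\dots,m\}$ the latency
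$$l_i(z)=H^i(z-1)^++H^{m+1}(z-2)^+,$$
where $a^+=\max\{a,0\}$. Any attack $\mu$ has $\E x_j\le1/m$ for some $j$. At volume $\beta=j$, SOC can put one unit on each of the links $1,\dots,j$. Hence
$$j\,h(\mu,j)\ \le\ \sum_{i\le j}H^i\,\E x_i\ \le\ H^j/m+H^{j-1}.$$

Now suppose MAL knows that $\beta=j$. With probability $1-H^{-1/2}$ he sends his flow on link $j$, and otherwise on a uniformly random link. When link $i$ is hit, SOC pays $H^iy_i^2+H^{m+1}y_i(y_i-1)^+$ on it. Put $\eta=\sqrt m\,H^{-1/4}$. If her expected total cost is at most $H^j$, then $y_i\le\eta$ for $i>j$ and $y_i\le1+\eta$ for $i<j$. It follows that $y_j\ge1-m\eta$. So, for large $H$,
$$j\,V(j)\ \ge\ (1-H^{-1/2})(1-m\eta)^2H^j .$$
The ratio of the two bounds tends to $m$ as $H\to\infty$.
\end{proof}

In games of degree $d$, the order of growth in our results does not depend on the victims being coordinated. Suppose that they form a Nash flow for the expected latencies $\E\,l_e(x_e+\cdot)$. These are again polynomials of degree at most $d$ with non-negative coefficients, so the Nash flow costs at most $d+1$ times the optimum \cite{RT}. Both costs of ignorance therefore change by a factor of at most $d+1$.

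The roles of the two players cannot be exchanged. Suppose that SOC has one unit of flow, moves first, and does not know how much flow MAL has. Take two parallel links with latencies $z$ and a constant $M$. If she avoids the first link, she overpays by a factor of at least $M$ when MAL is absent. If she uses it, her cost grows without bound with MAL's flow, although she could have paid $M$. So her loss from ignorance is unbounded in the very setting where MAL loses nothing.

We have measured an attack by SOC's whole cost, as in \cite{CKS}. One could count only the increase $h(\mu,\beta)-\opt(\beta)$. Lemma \ref{lem:large} then no longer disposes of large volumes, and we do not know the worst-case cost of ignorance for this measure, even in networks with linear latencies.

\end{document}
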